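# A Last-Layer Law of Robustness and the Brittleness of Trained CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson and Weiss observed that CNNs learn vulnerable classifiers on data whose Bayes-optimal classifier is robust. We identify one cause: the random initialization of the last linear layer. We first prove a law of robustness in which this layer counts only through the squared distance it has moved, whatever its size. The law holds for every polynomially bounded family of feature maps on data with concentration of measure. A second version holds for local feature maps on arbitrary images.

We then consider a fixed bias-free ReLU CNN with $L$ convolutional layers, enough channels and a dense last layer. All layers are trained by gradient flow on $d$-dimensional, linearly separable images, with fixed sample size and margin. With a Gaussian last layer, the network fits the data and can then be fooled by changing $\tilde O(\sqrt d)$ pixels at every polynomial training time. On randomly oriented data, a perturbation of relative norm $\tilde O(d^{-1/2})$ suffices. Becoming robust takes time at least $\exp(\tilde\Omega(\sqrt d))$, and at least $\exp(\tilde\Omega(d^{L/2}))$ in the neural tangent parameterization. If the last layer starts at zero instead, the same network reaches a dimension-free robust radius on the training set in dimension-free time.

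**Keywords:** Adversarial Examples, Law of Robustness, Initialization, CNN, Gradient Flow

## 1. Introduction

A neural network that classifies images accurately can usually be made to fail by a change too small to see (Szegedy et al., 2014). One family of explanations attributes this to the data: in high dimensions, concentration of measure may leave no robust classifier to be found (Fawzi et al., 2018; Shafahi et al., 2019). Another attributes it to the way networks are trained.

Richardson and Weiss (2021) separated the two experimentally. They built image distributions whose Bayes-optimal classifier is provably robust. CNNs trained on these distributions were vulnerable, while RBF SVMs were not, and more depth or more training did not help. The CNN failed even when each class consisted of noisy copies of a single face. They pointed out that gradient descent might need exponential time to reach a large margin.

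The two-face example is hard to explain with existing theory. A robust classifier exists and is linear, so counting parameters shows no obstruction. The noise has full rank, so no input direction is missing from the data. Results on random or lazily trained networks stop applying once the filters have changed substantially.

In this paper we use the one place where the network is linear, its last layer, which we call the *readout*. The readouts that classify robustly form a convex set. We show that this set is far from a Gaussian starting point, for all values of the other weights at once. If $p$ other weights are trained and the readout moves a distance $B$, then classifying $k$ random points of the sphere, with balanced labels, confidently and with robust radius $r$ requires

$$B^2+p+k\ \gtrsim\ k\,d\,r^2$$

up to logarithms (Theorem 1). For local features a related bound holds for any two images (Theorem 2).

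We then prove that gradient flow on a CNN moves the readout very slowly, and deduce that the trained network is vulnerable (Theorem 3). Starting the readout at zero removes the dependence on the dimension (Theorem 4). Table 1 gives the resulting picture.

| Classifier | Robust radius at the training images |
|---|---|
| Bayes-optimal | $\Theta(1)$ |
| CNN, zero readout | $\Theta(1)$ from time $O(1)$ onwards |
| CNN, Gaussian readout, any means with entries $O(d^{-1/2})$ | $\tilde O(d^{-1/4})$ after fitting, at all polynomial times |
| CNN, Gaussian readout, random means | $\tilde O(d^{-1/2})$ after fitting, at all polynomial times |

*Table 1: Two well-separated Gaussians (Section 3.3). The CNN is that of Section 3.1, with architecture and sample size fixed as $d\to\infty$.*

Section 2 states the two laws, and Section 3 applies them to CNN training. Section 4 discusses related work. All proofs are in the appendix.

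## 2. A General Setting for Analysing the Last Layer

### 2.1 Classifiers with a random readout

We classify by the sign of

$$f_{w,v}(x)=\langle v,\phi_w(x)\rangle,\qquad x\in X\subseteq\mathbb R^d,\quad w\in\Omega\subseteq\mathbb R^p,\quad v\in\mathbb R^m .$$

Here $X$ is closed, $p\ge1$, and each feature map $\phi_w$ is continuous. The vector $w$ collects the trainable weights below the readout. Frozen weights are part of $\phi$ and are not counted. Norms are Euclidean, or Frobenius for matrices, unless marked.

The family is *$\Lambda$-regular* if $\Lambda\ge\max(4,m,p)$ and, for all $w,w'\in\Omega$ and $x\in X$,

$$\|w\|\le\Lambda,\qquad \|\phi_w(x)\|\le\Lambda,\qquad \|\phi_w(x)-\phi_{w'}(x)\|\le\Lambda\|w-w'\| .$$

Only $\log\Lambda$ enters our bounds. The family is fixed in advance, and the initial readout $v_0\sim N(0,I_m)$ is independent of the data. Other variances reduce to this one by rescaling, so distances in $v$ are measured in units of the initial standard deviation.

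A distribution $P$ on $X$ is *$\lambda$-concentrated* if all Borel sets $A,A'$ satisfy

$$P(A)\,P(A')\le\exp\!\big(-\operatorname{dist}(A,A')^2/\lambda^2\big).$$

By the transportation inequality, this holds for a Gaussian with $\lambda=2\|\Sigma\|_{\rm op}^{1/2}$, and for the uniform distribution on the unit sphere with $\lambda=2/\sqrt{d-2}$ (Otto and Villani, 2000; Ledoux, 2001). We assume $d\ge3$ throughout.

### 2.2 Provably vulnerable readouts

In this section $C$ is an absolute constant. Replacing $\phi$ by $-\phi$ exchanges the two classes in both theorems.

**Theorem 1: *Arbitrary features, generic data.*** Let the family be $\Lambda$-regular, and let $x_1,\dots,x_k$ be independent samples from a $\lambda$-concentrated distribution. Fix $B$ with $k,B\le\Lambda$ and an integer $1\le j\le k/2$, and put

$$r=C\lambda\sqrt{\frac{(B^2+p\log\Lambda+k)\log\Lambda}{j}} .$$

With probability at least $1-1/\Lambda$, the following holds for every $w\in\Omega$ and every $v$ with $\|v-v_0\|\le B$. If $f_{w,v}\le-1$ at $j$ of the points, then all but at most $j-1$ of the $k$ points lie within distance $r$ of a point where $f_{w,v}<0$.

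Some randomness in the data is needed here, since otherwise $\phi$ could be the Bayes-optimal discriminant itself. For convolutional features, locality can replace it.

View $x$ as an image on a two-dimensional grid. The family is *$(N,\varrho)$-local* if $\phi_w$ consists of $N$ blocks of coordinates, and block $a$ depends only on the pixels in a fixed $\varrho\times\varrho$ square $Q_a$. Given images $x,x'$ and a set $J$ of pixels, let $x^J$ equal $x'$ on $J$ and $x$ elsewhere.

**Theorem 2: *Local features, arbitrary data.*** Let the family be $\Lambda$-regular and $(N,\varrho)$-local. Fix $B\le\Lambda$ and any images $x,x'$ such that every $x^J$ lies in $X$. With probability at least $1-1/\Lambda$ over $v_0$, for every $w\in\Omega$ and every $v$ with $\|v-v_0\|\le B$ there is a set $J$ with

$$|J|\le C\varrho^2\sqrt{N\,(B^2+p\log\Lambda)}\qquad\text{and}\qquad f_{w,v}(x^J)\le f_{w,v}(x')+\tfrac12 .$$

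### 2.3 Interpreting the bounds

The readout dimension $m$ enters both theorems only through $\log\Lambda$. A large last layer therefore supplies almost no robustness until training moves it.

Both theorems are uniform in $w$ and $v$. They apply to any training method, including adversarial training, and the hidden weights may end up anywhere in $\Omega$. They do not constrain an SVM, whose weight vector is a combination of training features with no random term.

The dependence of Theorem 1 on $B$, $k$ and $d$ is optimal up to logarithms. Take $\phi(x)=x$ on the sphere, balanced labels $y_i$, $k\le\sqrt d$, and $C\sqrt{k\log d}\le B\le\sqrt d$. Put

$$v=v_0+\frac{B}{2\sqrt k}\sum_i y_ix_i .$$

With high probability $\|v-v_0\|\le B$, $\|v\|\le3\sqrt d$, and $y_i\langle v,x_i\rangle\ge B/(4\sqrt k)$ for all $i$. Every point then has robust radius at least $B/(12\sqrt{kd})$, which matches Theorem 1 with $j=k/2$.

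## 3. Training: How Long Do CNNs Stay Brittle?

### 3.1 Network, data and training

**Network.** The input has at most three colors and $d$ coordinates in total. There are $L$ convolutional layers, each with $c\ge3$ channels and $\kappa\times\kappa$ kernels:

$$h_0=x,\qquad h_l=\frac1{\sqrt c}\operatorname{ReLU}(W_l\,\Pi_lh_{l-1}),\qquad f(x)=\langle v,h_L\rangle .$$

The linear map $\Pi_l$ arranges the patches of its input as columns, and the $c$ rows of $W_l$ are the filters. We allow zero padding and strides up to $\kappa$. We require that every entry lies in some patch and that no layer has more positions than the image. We write $w=(W_1,\dots,W_L)$ and $\phi_w(x)=h_L$. The filters start with independent $N(0,1)$ entries. From here on, constants depend only on $L$ and $\kappa$.

**Data.** The training set $(x_i,y_i)_{i\le n}$ is independent of the initialization, contains both labels $\pm1$, and satisfies

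$$\|x_i\|\le1,\qquad y_i\langle e,x_i\rangle\ge\gamma>0\quad\text{for some unit vector }e. \tag{D}$$

Linear separability is natural here. Richardson and Weiss report 100% accuracy for a linear SVM on all fifteen of their symmetric datasets.

**Training.** Let $\mathcal L=\sum_i\ell(y_if(x_i))$, where $\ell$ is the exponential loss $e^{-z}$ or the logistic loss $\log(1+e^{-z})$. We follow any locally absolutely continuous solution of

$$(\dot v,\ \dot w/\eta)\in-\partial\mathcal L ,$$

where $\partial$ is the Clarke subdifferential and $\eta\in(0,1]$ is the relative learning rate of the filters. The choice $\eta=1$ is the neural tangent parameterization (Jacot et al., 2018). A value near $1/d$ mimics fan-in initialization with a common learning rate, under which the readout moves much faster than the filters.

We measure progress by $u(t)=\ell^{-1}(\mathcal L(t))$. It is nondecreasing, and $y_if(x_i)\ge u$ for every $i$.

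Fix $\delta\in(0,\frac12)$. Put $Z=\log(n/\delta)$ for the exponential loss and $Z=n\log(n/\delta)$ for the logistic loss. We assume

$$c\ \ge\ C_0\big(\gamma^{-2}\log(n/\delta)+\eta\,\gamma^{-4}Z^2\big) \tag{W}$$

for a large enough constant $C_0$. This condition does not involve $d$. Finally, set

$$K=\frac{c+Z}{\gamma^2},\qquad M(u)=\min\Big\{u,\ \frac{u^{1/L}}{\sqrt\eta}\Big\},\qquad E(u)=K\,M(u)\log\frac{dnKu}{\delta}.$$

### 3.2 Random and zero readouts

Below, an *evaluation image* is a training image or one of $n$ labelled test images. The test images have norm at most 1 and are independent of the initialization.

**Theorem 3: *Gaussian readout.*** Assume (D) and (W), and let $v(0)\sim N(0,I)$. With probability at least $1-2\delta$, $u$ is at least 1 by time $CZ/\gamma^2$, and at every time $t$ with $u(t)\ge1$:

**(a)** $u(t)\le C\big(Z+\log(dK(2+t))\big)$.

**(b)** For every evaluation image $x$ and every training image $x'$, copying at most $C\,E(u)\sqrt d$ pixels of $x'$ into $x$ gives an image that the network assigns to the class of $x'$.

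Suppose instead that the data are random, and that any two images of opposite classes have independent, uniformly distributed directions. Then with probability at least $1-2\delta$ over data and initialization, either (D) fails or the following holds at every time with $u(t)\ge1$:

**(c)** Every evaluation image $x$ is misclassified after some perturbation of norm at most $C\,E(u)\,\|x\|/\sqrt d$.

The hypothesis of (c) holds when the components of a mixture are rotated independently and uniformly at random. Such rotations preserve the symmetry condition of Richardson and Weiss, namely equal singular values and equal noise.

**Theorem 4: *Zero readout.*** Assume (D) and (W), and let $v(0)=0$. With probability at least $1-\delta$, $u$ reaches $Z$ by time $CZe^Z/\gamma^2$. At that moment, every training image is classified correctly under all perturbations of norm less than $\gamma/C$. At all later times the same holds with radius $\gamma/(Cc^{L/2})$.

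To compare the two, fix $L,\kappa,c,n,\gamma,\delta$ and let $d\to\infty$. Nothing in Theorem 4 depends on $d$. In Theorem 3, part (a) gives $E=O(\log^2d)$ at all polynomial times.

Now suppose that, after fitting, even one evaluation image resists a constant fraction of changed pixels in (b), or a constant relative perturbation in (c). Then $E(u)=\Omega(\sqrt d)$, so either $u\ge d^L$ or $M(u)=\Omega(\sqrt d/\log d)$. By part (a),

$$\log t=\Omega\Big(\frac{\sqrt d}{\log d}\Big)\ \text{ for every }\eta,\qquad\qquad \log t=\Omega\Big(\frac{d^{L/2}}{\log^Ld}\Big)\ \text{ for }\eta=1 .$$

The second bound grows with depth. A deep network can lower its loss by growing all of its filters together, which leaves little pressure on the readout.

Theorem 3 extends beyond lazy training. Let $L\ge2$ and $\eta=1$, and consider the time at which $u=d^{3/4}$, which exists by Lemma A.3. That lemma also gives $\|v\|=O(\sqrt d)$. Since $u\le C\|v\|\prod_l\|W_l\|$, the product of the filter norms has grown from $O(1)$ to $\Omega(d^{1/4})$. The radius in (c) is nevertheless $\tilde O(d^{-1/8})$.

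### 3.3 The two-face problem

Let the classes be $N(\mu_1,\sigma^2I)$ and $N(\mu_2,\sigma^2I)$, where $\|\mu_1\|=\|\mu_2\|=\frac12$, $\|\mu_1-\mu_2\|=\Omega(1)$ and $\sigma\le1/(4\sqrt d)$. The Bayes-optimal classifier is linear, with robust radius about $\|\mu_1-\mu_2\|/2$. With unit strides and $c\ge6$, the CNN can represent it exactly by carrying $\operatorname{ReLU}(\pm x)$ through size-preserving layers.

For fixed $n$ and large $d$, condition (D) holds with high probability for $\gamma=\|\mu_1-\mu_2\|/4$. If the entries of the means are $O(d^{-1/2})$, the attack of Theorem 3(b) has Euclidean norm $\tilde O(d^{-1/4})$ at polynomial times. If the means have independent uniform directions, Theorem 3(c) applies. Together with Theorem 4, this gives Table 1.

## 4. Related Work

The closest relative of Theorem 1 is the law of robustness of Bubeck and Sellke (2021). They show that interpolating $k$ noisy labels with a bounded Lipschitz constant needs about $kd$ parameters. We borrow their regularity assumption and their combination of a net with isoperimetry. Their count includes all $m$ readout weights, so it cannot distinguish two initializations of one architecture. Theorem 1 replaces $m$ by $B^2$ and produces actual changes of the predicted class. Dohmatob and Bietti (2022) and Bombari et al. (2023) compute sensitivities for particular two-layer models, and the former already find that initialization can harm robustness in lazy training.

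Adversarial examples are known to exist in *random* networks, both fully connected (Daniely and Schacham, 2020; Bartlett et al., 2021; Montanari and Wu, 2023) and convolutional (Daniely and Mehalel, 2026). Wang et al. (2022) extend this to lazily trained two-layer networks. Theorem 3 follows a deep network while its filters grow without bound. Shamir et al. (2019) explain attacks on few pixels through piecewise-linear geometry, with unrestricted pixel values. The attack in Theorem 2 only copies pixels from another image.

Melamed et al. (2023) and Rabinovich and Weiss (2026) also trace brittleness to initialization, but in the *first* layer. When the data lie in a subspace, the weights orthogonal to it never change. The result of Rabinovich and Weiss covers any depth. Its convolutional version assumes non-overlapping patches of growing dimension that lie exactly in a subspace. It also assumes a bound on the outputs and a lower bound on the gradients of the trained network. Theorem 3 allows small overlapping kernels and full-rank data, and it assumes nothing about the trained weights.

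Vardi et al. (2022) and Frei et al. (2023) show that the limit of gradient flow for two-layer networks is non-robust when there are many nearly orthogonal points or clusters. That effect grows with the number of clusters, whereas ours is present with two. Slow convergence to the maximum margin is known for linear predictors (Soudry et al., 2018). It has also been studied for deep diagonal linear networks (Moroshko et al., 2020) and in connection with robustness (Smorodinsky et al., 2026).

Several of our tools come from elsewhere. Gaussian width was related to the separability of convex sets by Bandeira et al. (2017), and to the capacity of a readout by Chung et al. (2018). Our early-phase argument is in the spirit of Ji and Telgarsky (2020). The late phase uses the balancedness identity of Du et al. (2018) and a layerwise form of the margin monotonicity of Lyu and Li (2020), from which the last claim of Theorem 4 follows directly. The additional step is to use the filters alone to bound the path length of the much larger readout.

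## 5. Discussion

Richardson and Weiss argued from experiments that adversarial vulnerability is often an avoidable fault of training. For the CNNs of Section 3 on the two-face problem, Theorems 3 and 4 prove this and locate the fault. With the data, architecture and optimizer unchanged, the initialization of one layer decides whether the robust radius is constant or stays vanishingly small for a stretched-exponential time.

The results have limits.

- Theorem 3 is informative only when the number of channels is well below $\sqrt d$, and its constants grow with depth. It gives no useful numbers at the image sizes of the original experiments, which also used Adam and leaky ReLU.
- Theorems 1 and 2 allow biases, other optimizers and weight decay, but our bound on the distance travelled does not. Weight decay in particular can erase the initial readout.
- Theorem 4 recovers only a multiple of the *linear* margin. On mixtures with many components this can be far below the Bayes-optimal radius, so a zero readout is not a general defence.

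The quantity $\|v-v_0\|$ is easy to record during training. It gives a direct check of whether a network has moved far enough to escape the obstruction described here.

## Appendix A. Proofs

We repeatedly use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$, and likewise falls below it.

**Lemma A.1: *Discretization.*** For a $\Lambda$-regular family and $B\le\Lambda$, there is a fixed set $\mathcal N\subseteq\Omega$ with $|\mathcal N|\le\Lambda^{6p}$ such that the following holds with probability at least $1-1/(4\Lambda)$. If $\|v-v_0\|\le B$, then $\|v\|\le3\Lambda$, and every $w\in\Omega$ has a $\tilde w\in\mathcal N$ with $|f_{w,v}-f_{\tilde w,v}|\le\frac14$ on $X$.

**Proof:** Take a maximal $(12\Lambda^2)^{-1}$-separated subset of $\Omega$. Comparing volumes bounds its size by $(1+24\Lambda^3)^p\le\Lambda^{6p}$. We have $\|v_0\|\le\sqrt m+\Lambda\le2\Lambda$, except with probability $e^{-\Lambda^2/2}\le1/(4\Lambda)$. The error is then at most $3\Lambda\cdot\Lambda/(12\Lambda^2)=\frac14$. $\square$

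### A.1 Proof of Theorem 1 – *Arbitrary Features*

We use the following theorem of Gordon (1988). Let $T$ be a closed subset of the unit sphere of $\mathbb R^m$, with Gaussian width $\omega(T)=\mathbb E\sup_{\tau\in T}\langle g,\tau\rangle$. If $G$ is a $q\times m$ matrix of independent standard Gaussians, then

$$\mathbb E\min_{\tau\in T}\|G\tau\|\ \ge\ \frac{q}{\sqrt{q+1}}-\omega(T)\ \ge\ \sqrt q-1-\omega(T).$$

A *triple* consists of $\tilde w\in\mathcal N$ and two disjoint sets $I,I'\subseteq\{1,\dots,k\}$ of size $j$. There are at most $R=\Lambda^{6p}4^k$ triples. For each triple, define

$$U=\{x\in X:\ \|x-x_i\|<r\text{ for some }i\in I\},$$

$$D=\overline{\operatorname{conv}}\,\{\phi_{\tilde w}(x)-\phi_{\tilde w}(x_i):\ x\in U,\ i\in I'\}.$$

Call the triple *separated* if $\|\xi\|\ge1/(6\Lambda)$ for all $\xi\in D$. In that case let $T=\{\xi/\|\xi\|:\xi\in D\}$. Put $s=\sqrt{2\log(4\Lambda R)}$, and call a separated triple *narrow* if $\omega(T)\le B+s$. These notions depend on the data but not on $v_0$.

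*Step 1: a counterexample gives a narrow triple.* Condition on the data. By concentration and a union bound, with probability at least $1-1/(4\Lambda)$ every separated triple satisfies

$$\sup_{\tau\in T}\langle-v_0,\tau\rangle\ge\omega(T)-s. \tag{1}$$

Assume (1) and the event of Lemma A.1, and suppose that $(w,v)$ violates the theorem. Then there are sets $I,I'$ of size $j$ with $f_{w,v}\ge0$ on $U$ and $f_{w,v}(x_i)\le-1$ for $i\in I'$. These sets are necessarily disjoint.

Passing to $\tilde w$ gives $\langle v,\xi\rangle\ge\frac12$ on $D$. Since $\|v\|\le3\Lambda$, the triple is separated. Every $\tau\in T$ has $\langle v,\tau\rangle>0$, so

$$\langle-v_0,\tau\rangle\le\langle v-v_0,\tau\rangle\le B .$$

By (1), the triple is narrow.

*Step 2: a narrow triple is witnessed by one of few sets.* Fix a triple, and let $q=\lceil(B+s+4)^2\rceil$. Then

$$q\le C(B^2+p\log\Lambda+k)\le C'\Lambda^2 .$$

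Draw $G$ independently of the data. If the triple is narrow, Gordon's theorem and concentration give $\min_T\|G\tau\|\ge1$ with probability at least $1-e^{-2}$. By Markov's inequality, $\|G\|\le2\sqrt{qm}$ with probability at least $\frac34$. Both hold with probability at least $\frac12$.

When they do, the compact convex set $GD$ has distance at least $1/(6\Lambda)$ from the origin. Hence some unit vector $a\in\mathbb R^q$ satisfies $\langle a,G\xi\rangle\ge1/(6\Lambda)$ on $D$.

Put $\Gamma=2\Lambda\sqrt{qm}$, so that $\|G\phi_{\tilde w}\|\le\Gamma$ on $X$. Replace $a$ by the nearest point $\tilde a$ of a fixed $(36\Lambda\Gamma)^{-1}$-net of the unit sphere, and let $F(x)=\langle\tilde a,G\phi_{\tilde w}(x)\rangle$. Then

$$\inf_{U}F-\max_{i\in I'}F(x_i)\ \ge\ \frac1{6\Lambda}-\frac2{36\Lambda}=\frac1{9\Lambda}.$$

So some multiple $b$ of $1/(10\Lambda)$, with $|b|\le\Gamma$, satisfies $\max_{I'}F(x_i)\le b<\inf_UF$. The set $A=\{x\in X:F(x)\le b\}$ therefore obeys

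$$x_i\in A\ \ (i\in I'),\qquad \operatorname{dist}(x_i,A)\ge r\ \ (i\in I). \tag{2}$$

The number of pairs $(\tilde a,b)$ is at most $(1+72\Lambda\Gamma)^q(1+20\Lambda\Gamma)\le\Lambda^{Cq}$.

*Step 3: narrow triples are unlikely.* For fixed $G,\tilde a,b$, the set $A$ does not depend on the data. Let $A'=\{x:\operatorname{dist}(x,A)\ge r\}$. The probability of (2) is

$$\big(P(A)P(A')\big)^j\le e^{-jr^2/\lambda^2}.$$

By Step 2 and Fubini's theorem, a given triple is narrow with probability at most $2\Lambda^{Cq}e^{-jr^2/\lambda^2}$. For the stated $r$, the sum over all $R$ triples is at most $1/(2\Lambda)$. Adding the two exceptional events of Step 1 completes the proof. $\square$

### A.2 Proof of Theorem 2 – *Local Features*

Put $\beta=\sqrt{2\log(8\Lambda|\mathcal N|)}\le C\sqrt{p\log\Lambda}$ and $s=\lceil6(B+\beta)\sqrt N\rceil$. Fix $\tilde w\in\mathcal N$ and write $\phi=\phi_{\tilde w}$, with blocks $\phi_a$.

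We show that, except with probability $2e^{-\beta^2/2}$, every $v$ with $\|v-v_0\|\le B$ admits a set $J$ with

$$|J|\le25\varrho^2s,\qquad \langle v,\phi(x^J)\rangle\le\langle v,\phi(x')\rangle. \tag{3}$$

A union bound over $\mathcal N$ and Lemma A.1 then give the theorem.

*Step 1: copy the most sensitive regions.* Define the sensitivity of block $a$ by

$$D_a=\max_J\|\phi_a(x^J)-\phi_a(x')\| .$$

Call blocks $a$ and $b$ *neighbors* if the square of some block meets both $Q_a$ and $Q_b$. In particular, every block is its own neighbor. The squares of all neighbors of $a$ fit in one square of side $5\varrho$.

Choose a remaining block of largest sensitivity and discard all its neighbors. Repeat for $s$ rounds, or until no block remains. Let $a_1,a_2,\dots$ be the chosen blocks, and let $J_0$ be the set of pixels in the squares of discarded blocks. Then $|J_0|\le25\varrho^2s$, and the vector $\Delta=\phi(x^{J_0})-\phi(x')$ vanishes on every discarded block.

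If $\Delta=0$, take $J=J_0$. Otherwise all $s$ rounds took place, so $s\le N$, and $D=D_{a_s}$ is positive. Every remaining block has sensitivity at most $D$, which gives $\|\Delta\|\le D\sqrt N$.

*Step 2: build independent switches.* For each $i\le s$, take a pattern of copied pixels on $Q_{a_i}$ that attains $D_{a_i}$. Let $g_i$ be the change in $\phi$ when $x^{J_0}$ is given this pattern on $Q_{a_i}$. Since $\phi_{a_i}(x^{J_0})=\phi_{a_i}(x')$, we have $\|g_i\|\ge D$.

No block's square meets two of the $Q_{a_i}$. The vectors $g_i$ therefore have disjoint supports, and the changes add when several switches are applied together. Every image obtained in this way is $x^J$ for some $J\subseteq J_0$.

*Step 3: apply the switches that help.* Nothing so far depends on $v_0$, and the vectors $\hat g_i=g_i/\|g_i\|$ are orthonormal. The positive part of a standard Gaussian has mean greater than $\frac13$. By concentration, except with probability $2e^{-\beta^2/2}$,

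$$\sum_i\langle-v_0,\hat g_i\rangle_+\ge\frac s3-\beta\sqrt s,\qquad \langle v_0,\Delta\rangle\le\beta\|\Delta\| .$$

Let $\|v-v_0\|\le B$. Then $\sum_i|\langle v-v_0,\hat g_i\rangle|\le B\sqrt s$. Apply exactly the switches with $\langle v,g_i\rangle<0$. The resulting set $J$ satisfies

$$\langle v,\phi(x^J)-\phi(x')\rangle=\langle v,\Delta\rangle-\sum_i\langle-v,g_i\rangle_+\le D\Big[(B+\beta)\sqrt N-\frac s3+(B+\beta)\sqrt s\Big].$$

The bracket is at most zero because $6(B+\beta)\sqrt N\le s\le N$. This proves (3). $\square$

### A.3 The Training Dynamics

**Lemma A.2: *Initialization.*** Assume (D) and (W), with either initial readout. With probability at least $1-\delta$:

1. $\|W_l(0)\|_{\rm op}\le(2+\kappa)\sqrt c$ for all $l$.
2. Some $e_L\in\mathbb R^m$ with $\|e_L\|\le C$ satisfies $y_i\langle e_L,\phi_{w(0)}(x_i)\rangle\ge\gamma/2$ for all $i$.
3. $|u(0)|\le C_1Z$ for a constant $C_1\ge1$, and $\|v(0)\|\le\sqrt{cd}+CZ$.

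**Proof:** The matrix $W_l$ has $c$ rows and at most $\kappa^2c$ columns. The standard bound on the norm of a Gaussian matrix gives item 1, except with probability $Le^{-c/2}$.

The operator $\Pi_l^\top\Pi_l$ is diagonal, with entries in $[1,\kappa^2]$. Starting from $e_0=e$, define

$$Y_l=\Pi_l(\Pi_l^\top\Pi_l)^{-1}e_{l-1},\qquad e_l=\frac2{\sqrt c}W_lY_l .$$

Then $\|Y_l\|\le\|e_{l-1}\|$ and $\langle Y_l,\Pi_lh\rangle=\langle e_{l-1},h\rangle$ for all $h$.

Condition on the earlier layers, and assume that they satisfy item 1. Then $\|Y_l\|\le C$, and $\|\Pi_lh_{l-1}\|\le C$ for each training input. Summing over the rows $g^\top$ of $W_l$,

$$\langle e_l,h_l\rangle=\frac1c\sum_g2\,\big\langle g^\top Y_l,\ \operatorname{ReLU}(g^\top\Pi_lh_{l-1})\big\rangle .$$

The summands are independent. Each has mean $\langle e_{l-1},h_{l-1}\rangle$, because $\mathbb E[\langle g,a\rangle\operatorname{ReLU}\langle g,b\rangle]=\langle a,b\rangle/2$. Each is bounded in absolute value by $2\|g^\top Y_l\|\,\|g^\top\Pi_lh_{l-1}\|$, a product of two sub-Gaussian variables, so its sub-exponential norm is at most $C$.

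By Bernstein's inequality (Vershynin, 2018), the average deviates from its mean by more than $\gamma/(2L)$ with probability at most $2e^{-c\gamma^2/C}$. A union bound over layers and training points, together with (W), gives item 2.

Given item 1, each $f(x_i)$ is zero or a centered Gaussian of variance at most $C$. So $\max_i|f(x_i)|\le C\sqrt{\log(n/\delta)}$, except with probability $\delta/4$. We always have $u\le\max_i|f(x_i)|$. For the exponential loss, $-u\le\log n+\max_i|f(x_i)|$. For the logistic loss, $-u\le\mathcal L\le n(1+\max_i|f(x_i)|)$. The bound on $\|v(0)\|$ follows from concentration and $m\le cd$. $\square$

**Lemma A.3: *Distance travelled.*** On the event of Lemma A.2, $u$ is at least 1 by time $CZ/\gamma^2$, and $u(t)\to\infty$. Whenever $u=u(t)\ge1$, Theorem 3(a) holds, and all $t'\le t$ satisfy

$$\|v(t')-v(0)\|\le CK\,M(u)\sqrt{1+\log u},\qquad \|w(t')\|\le Ccu .$$

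**Proof:** Write $z_i=y_if(x_i)$, and define

$$\alpha=\sum_i|\ell'(z_i)|,\qquad \nu=\sum_i|\ell'(z_i)|\,z_i,\qquad S(t)=\int_0^t\sqrt{\|\dot v\|^2+\|\dot w\|^2/\eta}\ .$$

Thus $\|v-v(0)\|\le S$ and $\|w-w(0)\|\le\sqrt\eta\,S$. Identities involving time derivatives below hold for almost every $t$.

The loss is locally Lipschitz and definable in an o-minimal structure. For such functions the chain rule holds along absolutely continuous curves, with any Clarke subgradient (Davis et al., 2020). Hence $\dot{\mathcal L}=-\dot S^2$.

Each $z_i$ is positively homogeneous of degree one in $v$ and in each $W_l$. Euler's identity holds where $z_i$ is differentiable, and passes to Clarke subgradients by taking limits and convex combinations. Therefore

$$\dot v=\sum_i|\ell'(z_i)|\,y_i\phi_w(x_i),\qquad \langle v,\dot v\rangle=\nu,\qquad \langle W_l,\dot W_l\rangle=\eta\nu. \tag{4}$$

For both losses $|\ell'|=\psi(\ell)$, with $\psi(s)=s$ or $\psi(s)=1-e^{-s}$. Since $\psi$ is subadditive, $\alpha\ge\psi(\mathcal L)=|\ell'(u)|$. It follows that

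$$\dot u=\frac{\dot S^2}{|\ell'(u)|}\ \ge\ \frac{\dot S^2}{\alpha}. \tag{5}$$

*Early phase.* Suppose $\|w-w(0)\|\le\epsilon\gamma\sqrt c$, where $\epsilon\le1$ is a small constant. Then $\|W_l\|_{\rm op}\le C\sqrt c$. Changing one layer at a time shows that

$$\|\phi_w(x_i)-\phi_{w(0)}(x_i)\|\le C\|w-w(0)\|/\sqrt c .$$

For small enough $\epsilon$ we thus have $y_i\langle e_L,\phi_w(x_i)\rangle\ge\gamma/4$. By (4), $\dot S\ge\|\dot v\|\ge\gamma\alpha/C_2$ for a constant $C_2$. As long as $w$ stays in this ball, (5) gives

$$S(t)\le\frac{C_2}{\gamma}\big(u(t)-u(0)\big),\qquad \dot u\ge\frac{\gamma^2}{C_2^2}\,|\ell'(u)|. \tag{6}$$

Set

$$u_1=\frac{\epsilon\gamma^2}{4C_2}\sqrt{c/\eta}.$$

If $C_0$ is large enough, (W) gives $u_1>C_1Z\ge\max(1,|u(0)|)$. While $u\le u_1$, (6) yields

$$\|w-w(0)\|\le\sqrt\eta\cdot\frac{2C_2u_1}{\gamma}=\frac{\epsilon\gamma\sqrt c}{2}.$$

By continuity, $w$ cannot leave the ball while $u\le u_1$. The second inequality in (6) then shows that $u$ reaches $u_1$ at a finite time $t_1$. Since $|\ell'(u)|\ge\frac14$ for $u\le1$, we have $u\ge1$ by time $CZ/\gamma^2$.

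Up to time $t_1$ we have $\|W_l\|\le\sqrt c\,\|W_l\|_{\rm op}\le Cc$. For $1\le u\le u_1$, (6) gives both $S\le CZu/\gamma$ and $S\le C\sqrt{c/\eta}$. Hence $S\le CKM(u)$.

*Late phase.* Whenever $u>0$, the inequality $z_i\ge u$ gives $\nu\ge u\alpha>0$, and no layer vanishes. By (5), then (4) and Cauchy–Schwarz,

$$\frac{d}{dt}\log u\ \ge\ \frac{\dot S^2}{\nu}\ \ge\ \frac{\nu}{\|v\|^2}+\sum_l\frac{\eta\nu}{\|W_l\|^2}\ =\ \frac{d}{dt}\log\Big(\|v\|\prod_l\|W_l\|\Big). \tag{7}$$

Let $\rho=\max_l\|W_l\|$. By (4), all the $\|W_l\|^2$ have derivative $2\eta\nu$, and so does $\rho^2$. Dropping the readout term in (7) gives

$$\frac d{dt}\log u\ge \frac{L\eta\nu}{\rho^2}=L\,\frac d{dt}\log\rho .$$

So for $t\ge t_1$,

$$\rho(t)\le Cc\,(u/u_1)^{1/L}.$$

This proves the bound on $w$. It also shows that $u\to\infty$. Otherwise $\rho$ would be bounded and $\nu\ge u|\ell'(u)|$ would be bounded below, so $\log u$ would grow linearly.

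The first inequality in (7) says that $\dot S\le\sqrt{\nu\cdot\frac d{dt}\log u}$. By Cauchy–Schwarz,

$$S(t)-S(t_1)\le\Big(\int_{t_1}^t\nu\Big)^{1/2}\Big(\log\frac u{u_1}\Big)^{1/2}\le\frac{\rho(t)}{\sqrt{2\eta}}\sqrt{\log u}.$$

Consequently

$$S(t)\le\frac{Cc}{\sqrt\eta}\Big(\frac u{u_1}\Big)^{1/L}\sqrt{1+\log u}.$$

Since $u_1\ge1$, the factor before the square root is at most $Cc\,u^{1/L}/\sqrt\eta$. Since $(u/u_1)^{1/L}\le u/u_1$, it is also at most $C\sqrt c\,u/\gamma^2$. This proves the bound on $v$.

*Time.* On $[0,t]$, the bounds just proved show that every subgradient of every $z_i$ has norm at most $(dKu)^C$, where $u=u(t)$. Since $|\ell'|\le\ell$ and $\eta\le1$, we get $\dot S\le\mathcal L\,(dKu)^C$. The derivative of $1/\mathcal L$ is therefore at most $(dKu)^{2C}$.

Also $1/\mathcal L(t)\ge e^u$ and $1/\mathcal L(0)\le2e^{C_1Z}$. Hence

$$e^u\le2e^{C_1Z}+t\,(dKu)^{2C}.$$

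Taking logarithms and absorbing the term in $\log u$ gives Theorem 3(a). $\square$

### A.4 Proof of Theorem 3 – *Gaussian Readout*

Lemma A.3 gives the fitting time and part (a). For the other parts, let $U$ range over $2,4,8,\dots$ and define the deterministic quantities

$$\Omega_U=\{w:\|w\|\le CcU\},\qquad B_U=CKM(U)\sqrt{1+\log U},\qquad \Lambda_U=(dnKU/\delta)^{C'} .$$

By Lemma A.3, at every time with $U/2\le u<U$ we have $w\in\Omega_U$ and $\|v-v(0)\|\le B_U$.

For large enough $C'$, the family indexed by $\Omega_U$ is $\Lambda_U$-regular on the ball of radius 2, and $B_U\le\Lambda_U$. It has $p\le L\kappa^2c^2$, and it is $(N,\kappa^L)$-local with $N\le d$. For $U/2\le u<U$,

$$(B_U^2+p\log\Lambda_U+2)\log\Lambda_U\le C\,E(u)^2. \tag{8}$$

There are at most $2n^2$ pairs $(x,x')$ of an evaluation image and a training image. We take $C'$ large enough that $\sum_U2n^2/\Lambda_U\le\delta$. For each pair, replacing $\phi$ by $-\phi$ if necessary, we may assume that $x'$ has label $-1$. Then $f(x')\le-u\le-1$.

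For (b), every $x^J$ has norm at most $\sqrt2$. Apply Theorem 2 to each pair and each $U$. Except with total probability $\delta$, it gives a set $J$ with $f(x^J)\le-\frac12$. By (8), $|J|\le C\,E(u)\sqrt d$.

For (c), apply Theorem 1 on the unit sphere, with $k=2$ and $j=1$, to the directions of each pair from opposite classes. This application does not require (D), and its total failure probability is at most $\delta$. Conditionally on any data satisfying (D), Lemma A.2 fails with probability at most $\delta$.

The network is positively homogeneous in its input and $\|x'\|\le1$, so $f(x'/\|x'\|)\le-1$. By Theorem 1 and (8), $f$ is negative at a point within distance $C\,E(u)/\sqrt d$ of $x/\|x\|$. Multiplying that point by $\|x\|$ gives the adversarial example. $\square$

### A.5 Proof of Theorem 4 – *Zero Readout*

Work on the event of Lemma A.2. Here $u(0)<0$ and $Z<u_1$. For $u\le Z$ we have $|\ell'(u)|\ge e^{-Z}/2$. By (6), $u$ reaches $Z$ at a time $t_*\le CZe^Z/\gamma^2$. Since $v(0)=0$,

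$$\|v(t_*)\|\le S(t_*)\le CZ/\gamma .$$

The Lipschitz constant of $f$ in its input is at most $\|v\|\prod_l(\kappa\|W_l\|_{\rm op}/\sqrt c)$, which at time $t_*$ is at most $CZ/\gamma$. Every training margin is at least $Z$, so the robust radius is at least $\gamma/C$.

By (7), the ratio $u/(\|v\|\prod_l\|W_l\|)$ is nondecreasing after $t_*$. At time $t_*$ it is at least $\gamma/(Cc^L)$. Bounding operator norms by Frobenius norms, the robust radius at every later time is at least

$$\frac{u\,c^{L/2}}{\kappa^L\|v\|\prod_l\|W_l\|}\ \ge\ \frac{\gamma}{Cc^{L/2}} .\qquad\square$$
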